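# How Many Sample Paths Does Gradient-based Learning Need? Sharp Conditions on Nondecreasing Batches under State Coverage

Claude

*Autonomous unpublished manuscript*

**Abstract.** The gradient-based learning (GB-L) method of Yang, Hu and Spanos is stated to reach an optimal policy once its Monte Carlo gradients are sufficiently accurate. This paper determines which nondecreasing batch sizes $N_k\ge2$ guarantee almost sure convergence to the optimal cost. We consider finite-horizon Markov decision processes (MDPs) in which every policy can reach every decision state. The initial policy is positive, and the costs are nonnegative and scaled to keep the update positive. The answer depends on how unsampled actions are treated, which the method leaves open.

*First*, if unsampled actions keep their probabilities, convergence holds on all such MDPs if and only if $\sum_k\big(N_k/(N_0+\dots+N_{k-1})\big)^p=\infty$ for every $p\in(1,2)$. Thus batches of size $\exp(k^\alpha)$ suffice exactly when $\alpha\ge1/2$. No $O(k)$ schedule suffices, but some barely superlinear staircase schedules do. A constant batch may have to be exponential in the number of states, even with two stages. *Second*, under the same rule and with $N_k\to\infty$, we identify the deterministic policies that can be limits, up to an equality case. They are those that a risk-averse decision maker would keep, with the risk aversion set by the schedule. *Third*, if unsampled actions are assigned cost zero, the exact condition becomes $N_k/\ln k\to\infty$.

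## Nomenclature

| Symbol | Meaning |
|---|---|
| $T$, $k$ | Number of stages, iteration index |
| $\sigma(s,a)$ | Probability of action $a$ in state $s$ |
| $\pi^\sigma(s)$ | Probability of visiting $s$ under $\sigma$ |
| $Q^\sigma,\ V^\sigma,\ J(\sigma)$ | Action value, state value, expected total cost |
| $\eta$ | Cost scale, $0<\eta<1$ |
| $N_k$ | Number of sample paths at iteration $k$ |
| $M_k,\ \lambda_k$ | $N_0+\dots+N_{k-1}$ and $N_k/M_k$, for $k\ge1$ |
| $\rho$ | Risk index of the schedule, defined in (2) |

## I. Introduction

Control policies for heating, ventilation and air-conditioning (HVAC) systems can be learned off-line from simulated weather and occupancy. For this purpose Yang, Hu and Spanos [1] proposed GB-L, which alternates between simulating a batch of paths and updating the policy multiplicatively. Their Theorem 1 asserts global convergence given enough accuracy, and their Remark 1 proposes more sample paths as the way to obtain it. However, the update can make a good action so rare that even a very large batch contains it at most once. How fast the batches must grow is therefore a question about the learning dynamics as well as the estimator.

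### A. Literature

With exact gradients and a coverage assumption, global convergence is known for softmax policies [2] and for the Hadamard parameterization [3], whose update has the same first-order form as GB-L. Hu, Yu and Xia [4] prove it for finite-horizon projected gradients under a coverage assumption like ours.

With sampled gradients, Klein, Weissmann and Döring [5] give high-probability guarantees for softmax policies. For simultaneous training of all stages, their batch size depends on an unknown constant of the exact trajectory. Softmax REINFORCE converges with any constant learning rate [6], whereas more aggressive on-policy updates can commit to a wrong action [7], [8]. In stochastic optimization, growing the batch is a common substitute for shrinking the step [9], [10].

The closest work is that of Lamberton, Pagès and Tarrès [11]. They study which step sizes make the two-armed bandit algorithm *infallible*, and we borrow that term. Their algorithm uses one sample per step. The mechanism behind our lower bounds is familiar in population biology: variance slows multiplicative growth [12], and the penalty weakens when more individuals are averaged [13]. We know of no earlier necessary and sufficient batch condition for GB-L.

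### B. Our Contributions

Under coverage, we characterize the infallible nondecreasing schedules for two natural treatments of unsampled actions (Theorems 1 and 3). When those actions keep their probabilities, infallibility is not monotone in the batch size. A schedule eventually below $k\ln k$ can be infallible although $\exp(k^{0.49})$ is not, and every fallible schedule fails with probability close to one on some two-stage MDP. For that treatment we also describe the possible deterministic limits when $N_k\to\infty$ (Theorem 2).

Section II fixes the model, Section III states the results, Section IV applies them to particular schedules and examples, and Section V concludes. The theorems are proved in the appendices.

## II. The Problem

### A. MDP Formulation

There are $T$ stages with disjoint finite state sets and a fixed initial state. Every state is reachable and has at most $A$ actions. Each state-action pair has a finitely supported joint law for its cost and next state. Costs are nonnegative and sum to at most 1 on every path. The *return* of a path from a given stage is its remaining cost, including that stage. Stars denote optimal values.

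The MDP is *covered* if there is $d>0$ such that $\pi^\sigma(s)\ge d$ for every policy $\sigma$ and every state $s$ with at least two actions.

### B. Sampled Update

At iteration $k$, GB-L draws $N_k$ independent paths under $\sigma^k$. Let $\hat\pi(s)$ be the fraction that visit $s$, and let $\hat Q(s,a)$ be the average return of those that use $(s,a)$. With the gradient and step size of [1], the update is

$$
\sigma^{k+1}(s,a)=\sigma^k(s,a)\Big[1-\eta\,\hat\pi(s)\Big(\hat Q(s,a)-\sum_b\sigma^k(s,b)\hat Q(s,b)\Big)\Big].\tag{1}
$$

The factor $\eta$ only records our normalization: (1) is the update of [1] for total costs in $[0,\eta]$. Taking $\eta<1$ keeps all probabilities positive.

Algorithm 1 of [1] defines $\hat Q$ only on sampled pairs. We consider two ways to complete it.

- **Neutral rule.** A missing value is the $\sigma^k$-weighted mean of the available estimates at that state. Equivalently, unsampled actions keep their probabilities. This rule is unaffected by adding a constant to all returns.
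- **Zero rule.** A missing value is 0. Since costs are nonnegative, this favors unsampled actions.

A *schedule* is a deterministic integer sequence $2\le N_0\le N_1\le\cdots$. For a given rule and $\eta$, it is *infallible* if $J(\sigma^k)\to J^*$ almost surely (a.s.) for every covered MDP and every positive $\sigma^0$.

**Remark 1.** Without coverage, even exact gradients can fail. Let the first decision be to stop at cost $1/2$ or, with probability $x$, to continue. The second decision then incurs cost 0 with probability $y$ and cost 1 otherwise. While $x\le1/2$ and $y\le1/4$, an exact update lowers $x$ by at least $\eta x/8$ and raises $y$ by at most $\eta x/4$, so $y+2x$ cannot increase. From $x=y=1/12$, the cost tends to $1/2$ although $J^*=0$.

## III. Gradient-based Learning

### A. Notations

Define

$$
p^*=\inf\Big\{p>0:\sum_{k\ge1}\lambda_k^p<\infty\Big\},\qquad \rho=\max\{2-p^*,\,0\},\tag{2}
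$$

with $\inf\emptyset=\infty$. Since $\lambda_k\ge\ln(M_{k+1}/M_k)$, we have $p^*\ge1$ and $\rho\in[0,1]$.

Let $u_\theta(w)=(w^\theta-1)/\theta$, with $u_0(w)=\ln w$. Then $u_{1-\rho}$ is the utility function with constant relative risk aversion $\rho$.

### B. Convergence of GB-L

**Theorem 1.** *Under the neutral rule, a schedule is infallible if and only if $\rho=0$, that is,*

$$
\sum_{k\ge1}\Big(\frac{N_k}{N_0+\dots+N_{k-1}}\Big)^p=\infty\quad\text{for every }p\in(1,2).
$$

*More precisely:*

*(i) For every covered MDP and positive $\sigma^0$, the limit $J^\infty=\lim_kJ(\sigma^k)$ exists a.s. and satisfies*

$$
J^\infty-J^*\le\frac{\rho\,\eta\,T}{2(1-\eta)^2}.
$$

*(ii) If $\rho>0$, there are $\Delta>0$ and covered two-stage MDPs $\mathcal M_m$, with $m+2$ states and at most two actions per state, such that the uniform initial policy gives $\Pr(J^\infty\ge J^*+\Delta)\to1$ as $m\to\infty$.*

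*(iii) For constant schedules $N_k=N$, the gap $\Delta$ and the family $\mathcal M_m$ can be chosen to depend only on $\eta$. For every $\epsilon\in(0,1)$ there are $c,m_0>0$, depending only on $\eta$ and $\epsilon$, such that the probability in (ii) is at least $1-\epsilon$ whenever $m\ge m_0$ and $2\le N\le e^{cm}$.*

The proof is in Appendix B.

**Remark 2.** The series has a simple heuristic meaning. An action of probability $x\ll1/N_k$ is estimated from a single return whenever it is sampled. The noise can push $\ln x$ downward even if the action is optimal, and $x$ then decays like $1/M_k$. Averaging resumes only if $x$ climbs to about $1/N_k$. Such a climb has probability about $\lambda_k^\theta$, where $\theta<1$ depends on the MDP, and attempts occur at rate $\lambda_k$. Recovery is therefore governed by $\sum_k\lambda_k^{1+\theta}$.

The next result describes where the iterates can end. For a deterministic policy $\mu$ and an action $a\ne\mu(s)$, let $R_{s,a}$ be the random return from taking $a$ at $s$ and following $\mu$ afterwards. Put

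$$
W_{s,a}=1+\eta\,\pi^\mu(s)\big(V^\mu(s)-R_{s,a}\big).
$$

**Theorem 2.** *Consider the neutral rule, a covered MDP, any positive $\sigma^0$, and a schedule with $N_k\to\infty$.*

*(i) If $\mathbb E\,u_{1-\rho}(W_{s,a})>0$ for some pair with $a\neq\mu(s)$, then $\Pr(\sigma^k\to\mu)=0$.*

*(ii) If $\mathbb E\,u_{1-\rho}(W_{s,a})<0$ for all such pairs, then $\Pr(\sigma^k\to\mu)>0$.*

The proof is in Appendix C. For $\rho=0$, the test is the usual comparison of $Q^\mu$ with $V^\mu$. For $\rho>0$, an improvement must also pay a risk premium, although the objective $J$ contains no risk term.

**Theorem 3.** *Under the zero rule, a schedule is infallible if and only if $N_k/\ln k\to\infty$.*

The proof is in Appendix D.

### C. Computation Reduction

On covered MDPs, there are three ways to obtain a.s. convergence without very large batches.

*Strategy I: Grow the batch in rare jumps.* Under the neutral rule, it suffices that $N_k\ge M_k$ infinitely often.

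*Strategy II: Favor unsampled actions.* Under the zero rule, any superlogarithmic schedule suffices.

*Strategy III: Shrink the step.* Under the neutral rule, replace $\eta$ in (1) by $\eta_k\in(0,1/2]$ with $\eta_k\to0$ and $\sum_k\eta_k=\infty$. Two paths per iteration then suffice, as shown at the end of Appendix B.

## IV. Applications

### A. Schedule Analysis

**Corollary 1.** *Under the neutral rule:*

*(i) The schedule $N_k=\lceil\exp((k+1)^\alpha)\rceil$, with $\alpha>0$, is infallible if and only if $\alpha\ge1/2$. Every schedule $N_k=\lceil(k+2)^r\rceil$, with $r>0$, has $\rho=1$.*

*(ii) Every schedule with $N_k=O(k)$ has $\rho=1$.*

*(iii) For every function $g(k)\to\infty$, some infallible schedule satisfies $N_k\le k\,g(k)$ for all large $k$.*

*Proof.* (i) For $\alpha<1$ we have $\lambda_k\sim\alpha k^{\alpha-1}$, so $p^*=1/(1-\alpha)$. For $\alpha\ge1$, $\lambda_k$ is bounded away from zero. For the power schedule, $\lambda_k\sim(r+1)/k$.

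(ii) Fix $\theta>0$ and put $n_j=N_{2^j}$. Since $\lambda_k$ is bounded, $N_kM_k^{-1-\theta}\le C(M_k^{-\theta}-M_{k+1}^{-\theta})$. For $j\ge1$, this gives

$$
\sum_{2^j\le k<2^{j+1}}\lambda_k^{1+\theta}\le C\Big(\frac{n_{j+1}}{M_{2^j}}\Big)^\theta\le C\Big(\frac{n_{j+1}}{2^{j-1}n_{j-1}}\Big)^\theta .
$$

If $n_{j+1}\le2n_{j-1}$, the bound is $O(2^{-j\theta})$. Otherwise it is $O(n_{j-1}^{-\theta})$, and $n_{j-1}$ at least doubles between successive such indices of the same parity. The series therefore converges, so $p^*=1$.

(iii) Set $k_0=0$ and $n_0=2$. Choose $k_{j+1}>k_j$ so that $g(k)\ge n_j$ for all $k\ge k_{j+1}$, and put $n_{j+1}=n_jk_{j+1}$. Let $N_k=n_j$ for $k_j\le k<k_{j+1}$. Then $N_k\le kg(k)$ for $k\ge k_1$, and $\lambda_{k_j}\ge1$ for all $j\ge1$. ∎

### B. Case Studies

Both examples use the neutral rule with $N_k\to\infty$.

*One decision.* Let $\eta=1/2$. One action has a fixed cost $b>1/2$. The other costs 0 or 1 with equal probability and is optimal. By Theorem 2, the expensive action is a possible limit if $b<b^*$ and is not one if $b>b^*$, where

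$$
u_{1-\rho}(1+b^*/2)+u_{1-\rho}(1/2+b^*/2)=0.
$$

| Growth of $N_k$ | $\rho$ | $b^*$ | Excess of $b^*$ over $J^*$ |
|---|---|---|---|
| $k^r$, any $r>0$ | $1$ | $(\sqrt{17}-3)/2$ | 12.3% |
| $\exp(k^{1/3})$ | $1/2$ | $17/32$ | 6.25% |
| $\exp(k^{1/2})$ | $0$ | $1/2$ | 0 |

*Many decisions.* Suppose $\rho>0$. Take one state per stage, with two actions costing $0$ and $\Delta=\min\{1/(2T),\rho\eta/256\}$. At the last stage add an independent cost, equal to 0 or $1/2$ with equal probability. For the policy that always pays $\Delta$, we have $W_{s,a}=1+\eta(\Delta\pm1/4)$. Inequality (3) below gives

$$
\mathbb E\,u_{1-\rho}(W_{s,a})\le\eta\Delta-\rho\eta^2/128<0.
$$

Thus GB-L converges with positive probability to the *worst* policy. Together with Theorem 1(i), this shows that for $\eta\le1/2$ the largest limiting loss that can occur with positive probability is $\Theta(\min\{1,\rho\eta T\})$, with absolute constants.

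## V. Conclusion

For covered MDPs and nondecreasing batches, this paper turns the accuracy requirement of GB-L into necessary and sufficient conditions. If unsampled actions keep their probabilities, what matters is the size of each batch relative to all earlier batches together. If they are assigned cost zero, superlogarithmic growth is exactly what is needed.

The lower bounds concern general MDPs and do not show that the building simulation in [1] fails. Nonmonotone or adaptive schedules, and the equality case of Theorem 2, remain open.

## Appendix A: Auxiliary Lemmas

Write $\mathbb E_k$ and $\Pr_k$ for conditioning on the history before batch $k$. Positive constants $c,C$ may change between occurrences.

We use the Robbins–Siegmund theorem [14]. If $Y_k,D_k,\beta_k\ge0$ are adapted and $\mathbb E_kY_{k+1}\le Y_k-D_k+\beta_k$, then a.s. on $\{\sum\beta_k<\infty\}$, $Y_k$ has a finite limit and $\sum D_k<\infty$. Taking $\beta_k$ to be the size of any violation gives the following form.

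**(RS)** These conclusions hold a.s. on the event that $\mathbb E_kY_{k+1}\le Y_k-D_k$ for all large $k$.

Constants and action sets that depend on the outcome are handled by countable unions.

For $|U|\le\eta$, Taylor's theorem gives

$$
U-\tfrac{1-\theta}{2}(1-\eta)^{\theta-2}U^2\le u_\theta(1+U)\le U-\tfrac{1-\theta}{8}U^2.\tag{3}
$$

The left inequality holds for all $\theta\le1$, and the right one for $0\le\theta\le1$. We also use $1-(1-t)^n\ge\frac12\min\{1,nt\}$ for $t\in[0,1]$.

Fix a state $s$ of a covered MDP and a nonempty proper subset $B$ of its actions. Put

$$
x_k=\sigma^k(s,B),\qquad z_k=N_kx_k,\qquad x_{k+1}=x_k(1+U_k).
$$

For a set $D$ of actions, $Q(D)$ and $\hat Q(D)$ denote averages over $D$ with weights proportional to $\sigma^k(s,\cdot)$. We often omit $k$. Under either rule,

$$
U=\eta\,\hat\pi(s)(1-x)\big(\hat Q(B^c)-\hat Q(B)\big),\qquad |U|\le\eta.\tag{4}
$$

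Let $\Omega$ be the set of actions sampled at $s$. Let $\mathcal G$ record the history and the state-action pairs of all current paths at the stage of $s$. Given $\mathcal G$, the returns from that stage are independent and have means $Q^{\sigma^k}$.

**Lemma 1.** *(a) Under either rule, $U-\eta\pi^\sigma(s)(1-x)(Q(B^c)-Q(B))\to0$ in probability as $z\to\infty$, uniformly over batch sizes and positive policies with $x\le1/2$.*

*(b) Under the neutral rule, $U=\eta\Gamma Z$, where $\Gamma\in[0,1]$ is $\mathcal G$-measurable and $|Z|\le1$. We have $\Gamma>0$ exactly when $\Omega$ meets both $B$ and $B^c$, and then $\mathbb E[Z\mid\mathcal G]=Q(\Omega\setminus B)-Q(\Omega\cap B)$. Moreover,*

$$
\frac{d^2}{4A^4}(1-x)^2\min\{1,z\}\le\mathbb E_k\Gamma\le\Pr\nolimits_k(\Gamma>0)\le\min\{1,z\}.\tag{5}
$$

*Proof.* (a) An action whose relative weight within $B$ or $B^c$ is at least $z^{-1/2}$ has expected count at least $d\sqrt z$. By Chebyshev's inequality, its count tends to infinity and its estimation error tends to zero in probability. The other actions have total relative weight at most $Az^{-1/2}$. Finally, $N\ge z$ controls the error in $\hat\pi(s)$. Apply (4).

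(b) Put $x_\Omega=\sigma(s,\Omega\cap B)$ and $y_\Omega=\sigma(s,\Omega\setminus B)$. If either is zero, set $\Gamma=Z=0$. Otherwise (1) gives the representation with

$$
\Gamma=\frac{\hat\pi(s)\,x_\Omega y_\Omega}{x(x_\Omega+y_\Omega)},\qquad Z=\hat Q(\Omega\setminus B)-\hat Q(\Omega\cap B).
$$

The last inequality in (5) is a union bound. For the first, let $a$ and $b$ be the most probable actions in $B$ and $B^c$, with counts $n_a,n_b$. Then $\Gamma\ge(1-x)A^{-2}(n_b/N)\mathbf 1\{n_a\ge1\}$. Writing $\pi=\pi^\sigma(s)$,

$$
\mathbb E_k\Big[\frac{n_b}{N}\mathbf 1\{n_a\ge1\}\Big]=\pi\sigma(s,b)\Big[1-(1-\pi\sigma(s,a))^{N-1}\Big]\ge\frac{d(1-x)}{2A}\min\Big\{1,\frac{dz}{2A}\Big\}.\qquad∎
$$

**Lemma 2.** *Consider either rule. Fix $\theta>0$, $c\in(0,1)$, and a function $\omega(z)\to0$ as $z\to\infty$. Then $\sum z_k^{1+\theta}<\infty$ a.s. on the event that $x_k\to0$ and, for all large $k$,*

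$$
\mathbb E_k(1+U_k)^\theta\ge1+c\min\{1,z_k\},\qquad \Pr\nolimits_k(U_k<c)\le\omega(z_k).
$$

*Proof.* Define a bounded increasing function by

$$
\Phi(0)=0,\qquad \Phi'(z)=\min\{z^{\theta-1},\,z_*^{1+\theta}z^{-2}\}.
$$

For $w\in[1-\eta,2]$, the ratio $\Phi'(zw)/\Phi'(z)$ lies in $[1/C,C]$, where $C\ge1$ depends only on $\theta$ and $\eta$. Choose $z_*\ge2$ so that $\omega(z)\le c/(4C^2)$ for $z\ge z_*/2$.

Consider the expected gain $\mathbb E_k\Phi(z(1+U))-\Phi(z)$. For $z\le z_*/2$, only the part $\Phi(z)=z^\theta/\theta$ is involved, so the gain is at least $cz^\theta\min\{1,z\}/\theta$. For $z\ge z_*/2$, it is at least

$$
z\Phi'(z)\big[(1-\omega(z))c/C-\omega(z)C\big]\ge z\Phi'(z)\,c/(4C).
$$

In both cases the gain is at least a constant multiple of $\min\{z^{1+\theta},1/z\}$.

The schedule is nondecreasing, so $z_{k+1}\ge z_k(1+U_k)$. Applying (RS) to $\sup\Phi-\Phi(z_k)$ yields $\sum\min\{z_k^{1+\theta},1/z_k\}<\infty$. Since $z_{k+1}\ge(1-\eta)z_k$, either $z_k\to0$ or $z_k\to\infty$.

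In the second case $\Pr_k(U_k<c)\to0$, so eventually $\mathbb E_k[1/x_{k+1}]\le1/x_k$. By (RS), this contradicts $x_k\to0$. The first case gives the claim. ∎

**Lemma 3 (escape).** *Consider the neutral rule, and fix $c>0$ and a nonzero $\theta<p^*-1$. The following event has probability zero: $x_k\to0$ and, for all large $k$,*

$$
\mathbb E_ku_\theta(1+U_k)\ge c\min\{1,z_k\},\qquad Q(B^c)-Q(B)\ge c.
$$

*Proof.* If $\theta<0$, then eventually $\mathbb E_kx_{k+1}^\theta\le x_k^\theta$, and (RS) excludes $x_k\to0$.

Let $\theta>0$ and $p=1+\theta$. Lemmas 1(a) and 2 give $\sum z_k^p<\infty$ on the event. We show that this series diverges a.s.

By (5), $U_k\neq0$ with conditional probability at most $N_kx_k$. At every iteration, therefore,

$$
\mathbb E_k[1/x_{k+1}]\le1/x_k+\eta N_k/(1-\eta).
$$

So $\xi_k=M_kx_k$ satisfies $\sup_{k\ge1}\mathbb E[1/\xi_k]<\infty$.

Let $\langle\cdot\rangle_n$ denote the average over $1\le k\le n$ with weights proportional to $\lambda_k^p$. By Fatou's lemma, $\liminf_n\langle1/\xi\rangle_n<\infty$ a.s. On the other hand, $z_k^p=\lambda_k^p\xi_k^p$ and $\sum\lambda_k^p=\infty$. If $\sum z_k^p$ were finite, then $\langle\xi^p\rangle_n\to0$, and Jensen's inequality would give $\langle1/\xi\rangle_n\ge\langle\xi^p\rangle_n^{-1/p}\to\infty$. ∎

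**Lemma 4 (trapping).** *Let $\theta\in(0,1)$, $c>0$ and $K\ge1$. Let $x_k$, $k\ge K$, be any adapted process in $[0,1]$, and let $\tau\ge K$ be a stopping time. Suppose that $\mathbb Ex_K^\theta\le(cM_K)^{-\theta}$ and*

$$
\mathbb E_kx_{k+1}^\theta\le x_k^\theta-cN_kx_k^{1+\theta}\qquad(K\le k<\tau).\tag{6}
$$

*Then $x_k\to0$ a.s. on $\{\tau=\infty\}$, and*

$$
\mathbb E\big[(N_\tau x_\tau)^\theta;\ \tau<\infty\big]\le c^{-\theta}\sum_{k\ge K}\lambda_k^{1+\theta}.
$$

*Proof.* The first claim follows from (RS). For the second, put $f_k=\mathbb E[x_k^\theta;\tau\ge k]$, $e_k=\mathbb E[x_k^\theta;\tau=k]$ and $g_k=f_k-e_k$. By (6) and Jensen's inequality,

$$
f_{k+1}\le g_k\big(1-cN_kg_k^{1/\theta}\big)\le g_k\big(1+cN_kg_k^{1/\theta}\big)^{-\theta}.
$$

Hence $f_{k+1}^{-1/\theta}\ge f_k^{-1/\theta}+cN_k$, and $f_k\le(cM_k)^{-\theta}$ by induction. Also $e_k\le f_k-f_{k+1}$, so

$$
\sum_{j\ge k}e_j\le(cM_k)^{-\theta}\le c^{-\theta}\sum_{j\ge k}N_jM_j^{-1-\theta}\qquad(k\ge K).
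$$

Multiply the inequality for $k=K$ by $N_K^\theta$, and each later one by $N_k^\theta-N_{k-1}^\theta\ge0$. Summing gives $\sum_jN_j^\theta e_j\le c^{-\theta}\sum_j\lambda_j^{1+\theta}$. ∎

## Appendix B: Proof of Theorem 1

The equivalence follows from (i) and (ii).

**Part (i).** Put $\bar\delta=\rho\eta/(2(1-\eta)^2)$. We show by backward induction that a.s. all values converge and

$$
V^\infty(s)\le\min_aQ^\infty(s,a)+\bar\delta.\tag{7}
$$

Applying (7) with an optimal action at each stage then gives $J^\infty\le J^*+T\bar\delta$.

Suppose that the values at later stages converge. Then $Q^{\sigma^k}(s,\cdot)$ has a limit $Q^\infty$. Consider any $B$ with $\max_BQ^\infty<\min_{B^c}Q^\infty$. By Lemma 1(b), eventually

$$
\mathbb E_kx_{k+1}\ge x_k+c\,x_k^2(1-x_k)^2.
$$

Applying (RS) to $1-x_k$ shows that $x_k$ tends to 0 or 1. Hence $\sigma^k(s,D)\to1$ for a single level set $D$ of $Q^\infty$, and $V^{\sigma^k}(s)$ converges.

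Suppose that $\delta=V^\infty(s)-\min_aQ^\infty(s,a)$ exceeds $\bar\delta$. Let $B$ be the set of minimizers. Then $x_k\to0$ and $Q(B^c)-Q(B)\to\delta$.

Put $\epsilon_k=1-\sigma^k(s,D)$, and call an action *heavy* if its probability is at least $\sqrt{\epsilon_k}$. Heavy actions lie in $D$. If $\Gamma>0$ and a heavy action is sampled, the actions outside $D$ have relative weight at most $\sqrt{\epsilon_k}$ in $\Omega\setminus B$. In that case $\mathbb E[Z\mid\mathcal G]=\delta+o(1)$.

To bound the other case, condition on which paths use $B$ at $s$ and which use $B^c$. The first path of the latter kind takes a non-heavy action with probability at most $A\sqrt{\epsilon_k}/(1-x_k)$. So the probability that $\Gamma>0$ with no heavy action sampled is $o(\min\{1,z_k\})$. It follows that

$$
\mathbb E_kU\ge\eta\delta\,\mathbb E_k\Gamma-o(\min\{1,z_k\}),\qquad \mathbb E_kU^2\le\eta^2\,\mathbb E_k\Gamma.
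$$

Since $\delta>\bar\delta$, there is a nonzero rational $\theta<1-\rho$ with $\delta>\frac{1-\theta}{2}\eta(1-\eta)^{\theta-2}$. By (3) and (5), eventually $\mathbb E_ku_\theta(1+U)\ge c\min\{1,z_k\}$. As $1-\rho\le p^*-1$, Lemma 3 shows that this case has probability zero. This proves (7).

**Parts (ii) and (iii).** Choose $\theta\in(0,1)$ with $\sum\lambda_k^{1+\theta}<\infty$. For constant schedules, take $\theta=1/2$. Put

$$
h=1/256,\qquad \Delta=(1-\theta)\eta h^2/320.
$$

Fix $\epsilon\in(0,1)$. No constant below depends on $m$ or, in part (iii), on $N$.

*The MDP.* The second stage has $m$ decision states and one cost-free state with a single action. Each decision state has a good action, which costs $h$ with probability $1/2$, and a bad action, which costs $h$ with probability $3/4$. Otherwise they cost zero. The initial state has two actions:

- *Go* moves at no cost to a uniformly chosen decision state.
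- *Hedge* does the same with probability $1/2$. Otherwise it pays $h/2+2\Delta$ and moves to the cost-free state.

Every policy visits each second-stage decision state with probability between $1/(2m)$ and $1/m$. We have $J^*=h/2$, while hedging always costs at least $h/2+\Delta$ in expectation. It suffices to show that the probability $x_k$ of *go* tends to zero with probability at least $1-\epsilon$.

Let $\bar y$ be the average probability of the good action. If both initial actions are sampled, then $U=\eta(1-x)Z$, where $Z=\hat Q(\text{hedge})-\hat Q(\text{go})$ satisfies

$$
|Z|\le h,\qquad \mathbb E[Z\mid\mathcal G]=\Delta-h(1-\bar y)/8.\tag{8}
$$

Otherwise $U=0$.

*The first $m$ iterations.* The good action at state $i$ changes probability by at most $\hat\pi(i)/4$ per iteration, so $\bar y$ changes by at most $1/(4m)$. For $k<m$, we thus have $\bar y\le3/4$, and the mean in (8) is at most $-h/64$.

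Let $v=x/(1-x)$. When both initial actions are sampled, $v$ is multiplied by

$$
1+\frac{\eta Z}{1-\eta xZ}\le1+\eta Z+2\eta h^2,
$$

whose conditional mean is at most $1-\eta h/128$. So $v_k$ is a supermartingale up to time $m$, with $v_0=1$. The events $E_k=\{\max_{j\le k}v_j\le2/\epsilon\}$ therefore satisfy $\Pr(E_m)\ge1-\epsilon/2$.

On $E_k$, both actions are sampled with probability at least

$$
(1-x_k)\big(1-(1-x_k)^{N_k-1}\big)\ge\frac{\min\{1,N_kv_k\}}{4(1+2/\epsilon)^2}.
$$

The function $v\mapsto Nv^2/(1+Nv)$ is convex, vanishes at zero, and is at most $v\min\{1,Nv\}$. By Jensen's inequality, $b_k=\mathbb E[v_k;E_k]$ satisfies

$$
b_{k+1}\le b_k-2c_1\frac{N_kb_k^2}{1+N_kb_k}
$$

for some $c_1\in(0,1/2)$ depending only on $\eta$ and $\epsilon$. For $L_k=1/b_k$, this gives

$$
L_0=1,\qquad L_{k+1}\ge L_k+c_1\min\{N_k,L_k\}\quad(k<m).\tag{9}
$$

We claim that $L_m\ge c_2M_m$ for large $m$.

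In part (ii), choose $k_0\ge1$ with $\lambda_k\le c_1$ for all $k\ge k_0$, and put $c_2=\min\{c_1,1/M_{k_0}\}$. Then $L_{k_0}\ge c_2M_{k_0}$. If $L_k\ge c_2M_k$ and $k\ge k_0$, the increment in (9) is at least $c_2N_k$. The claim follows by induction.

In part (iii), suppose that $N\le(1+c_1)^{\lfloor m/2\rfloor}$. Then (9) gives $L_{\lfloor m/2\rfloor}\ge N$ and $L_m\ge c_1Nm/2$. The claim holds with $c_2=c_1/2$.

In both cases, Jensen's inequality yields

$$
\mathbb E[x_m^\theta;E_m]\le b_m^\theta\le(c_2M_m)^{-\theta}.\tag{10}
$$

*The remaining iterations.* Suppose that $z=Nx\le1/2$, so that $x\le1/4$. By (8), $\mathbb E_kU\le\eta\Delta z$ whatever the second-stage policy is. Exactly one path takes *go* with probability $z(1-x)^{N-1}\ge z/2$, and its return has variance at least $3h^2/16$. Therefore

$$
\mathbb E_kU^2\ge\frac z2\cdot\frac{9\eta^2}{16}\cdot\frac{3h^2}{16}\ge\frac{\eta^2h^2z}{20}.
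$$

By (3) and the choice of $\Delta$, we obtain $\mathbb E_k(1+U)^\theta\le1-\theta\eta\Delta z$.

Let $\tau$ be the first $k\ge m$ with $z_k>1/2$. In view of (10), Lemma 4 applies to $x_k\mathbf 1_{E_m}$ with $K=m$ and $c=\min\{c_2,\theta\eta\Delta\}$. It gives

$$
\Pr(x_k\not\to0)\le\frac\epsilon2+\Big(\frac2c\Big)^\theta\sum_{k\ge m}\lambda_k^{1+\theta}.
$$

The right side is at most $\epsilon$ for large $m$. For constant schedules $\lambda_k=1/k$, so the required $m$ does not depend on $N$. ∎

**Proof for Strategy III.** Argue backward, and let $B$ be the set of optimal actions at $s$, assuming that it is a proper subset. Eventually $\mathbb E[Z\mid\mathcal G]\ge\delta$ on $\{\Gamma>0\}$, for some $\delta>0$. Using $(1+U)^{-1}\le1-U+2U^2$ and (5), for large $k$ we get

$$
\mathbb E_k\frac1{x_{k+1}}\le\frac1{x_k}-\eta_k(\delta-2\eta_k)\frac{\mathbb E_k\Gamma}{x_k}\le\frac1{x_k}-c\,\eta_k(1-x_k)^2.
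$$

By (RS), $x_k$ converges, and $\sum\eta_k=\infty$ forces the limit to be 1. ∎

## Appendix C: Proof of Theorem 2

Fix $a\ne\mu(s)$ and take $B=\{a\}$. Let $n$ be the number of paths using $(s,a)$, and let $\overline W_n$ be the mean of $n$ independent copies of $W_{s,a}$. We first show that, for fixed $\theta$,

$$
\mathbb E_ku_\theta(1+U)=\Pr\nolimits_k(n\ge1)\Big(\mathbb E_k\big[u_\theta(\overline W_n)\mid n\ge1\big]+o(1)\Big)\tag{11}
$$

as $\sigma\to\mu$ and $N\to\infty$, with no restriction on $z$.

Conditioning on the first path that uses $(s,a)$ gives

$$
\mathbb E_k[n-1\mid n\ge1]\le z.\tag{12}
$$

So, given $n\ge1$, we have $n/N\to0$ in probability. The other $N-n$ paths are independent and conditioned to avoid $(s,a)$, and their law tends to the path law of $\mu$. Hence $\hat\pi(s)\to\pi^\mu(s)$ and $\sum_b\sigma(s,b)\hat Q(s,b)\to V^\mu(s)$ in probability. Each of the $n$ returns can be coupled with a copy of $R_{s,a}$ so that they differ with probability $o(1)$. Thus $\mathbb E_k[\,|1+U-\overline W_n|\mid n\ge1]\to0$. Since $u_\theta$ is Lipschitz on $[1-\eta,1+\eta]$ and $U=0$ when $n=0$, (11) follows. Note also that $\Pr_k(n\ge1)\ge\frac d2\min\{1,z\}$.

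**Part (i).** By continuity, choose a nonzero $\theta<1-\rho$ with $\mathbb Eu_\theta(W_{s,a})>0$. Concavity gives $\mathbb Eu_\theta(\overline W_n)\ge\mathbb Eu_\theta(W_{s,a})$ for every $n\ge1$. It also gives $\mathbb EW_{s,a}>1$, that is, $V^\mu(s)>Q^\mu(s,a)$. On $\{\sigma^k\to\mu\}$, the conditions of Lemma 3 therefore hold by (11). So this event has probability zero.

**Part (ii).** Let $X_k$ be the sum of $\sigma^k(s,a)$ over all pairs with $a\ne\mu(s)$.

*Approaching $\mu$.* For each such pair, the hypothesis implies $\Pr(W_{s,a}<1)>0$. Hence some continuation under $\mu$ after $(s,a)$ has return above $V^\mu(s)$. Some continuation under $\mu$ after $(s,\mu(s))$ has return at most $V^\mu(s)$.

Consider a batch in which all paths share one prefix to $s$, one path takes the former continuation, and the rest take the latter. It has positive probability. Only $s$ sees two different actions, so the only change is a transfer of probability from $a$ to $\mu(s)$. Along a sequence of such batches, $\sigma(s,\mu(s))$ never decreases, so each transfer removes at least a fixed fraction of $\sigma(s,a)$. Cycling through the pairs shows that, for every $K$, the event $X_K\le Ce^{-cK}$ has positive probability. Condition on this event for a large $K$.

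*Staying near $\mu$ when $\rho=0$.* Here $\mathbb E\overline W_n=\mathbb EW_{s,a}<1$. By (11) with $\theta=1$, there is $\epsilon>0$ such that every pair has $\mathbb E_kU\le-c\min\{1,z\}$ whenever $k$ is large and $X_k\le\epsilon$. Choose $K$ so large that also $X_K\le\epsilon/2$. By the maximal inequality for supermartingales, $X_k\le\epsilon$ for all $k\ge K$ with probability at least $1/2$. On that event, (RS) gives $\sum_kx_k^2<\infty$ for every pair, so $\sigma^k\to\mu$.

*Staying near $\mu$ when $\rho>0$.* Choose $\theta\in(1-\rho,1)$ with $\mathbb Eu_\theta(W_{s,a})<0$ for all pairs. Then $\sum\lambda_k^{1+\theta}<\infty$. In particular $\lambda_k\to0$, so $M_K=e^{o(K)}$ and $X_K\le1/M_K$ for large $K$.

By (12), $\Pr_k(n\ge2\mid n\ge1)\le z$. Thus (11) provides $\epsilon>0$ and $c\in(0,1]$ such that (6) holds for every pair whenever $k$ is large and all pairs have $z_k\le\epsilon$. Let $\tau$ be the first $k\ge K$ at which some pair has $z_k>\epsilon$. Applying Lemma 4 to each pair gives

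$$
\Pr(\tau<\infty)\le C\sum_{k\ge K}\lambda_k^{1+\theta}<1
$$

for large $K$. On $\{\tau=\infty\}$, the same lemma gives $\sigma^k\to\mu$. ∎

## Appendix D: Proof of Theorem 3

**Sufficiency.** Let $N_k/\ln k\to\infty$. For each pair, consider its count and the sum of its returns, both divided by $N_k$. By Hoeffding's inequality and the Borel–Cantelli lemma, these differ from their conditional means by $o(1)$ a.s. At every decision state, coverage then gives

$$
\hat\pi(s)-\pi^{\sigma^k}(s)\to0,\qquad \sigma^k(s,a)\big(\hat Q(s,a)-Q^{\sigma^k}(s,a)\big)\to0.
$$

Argue backward, assuming that $Q^{\sigma^k}(s,\cdot)\to Q^*(s,\cdot)$. Let $B$ be the set of optimal actions. If all actions are optimal, there is nothing to prove. Otherwise let $\delta>0$ be the smallest gap of a nonoptimal action. By (4),

$$
x_{k+1}-x_k\ge\eta d\delta\,x_k(1-x_k)-o(1),
$$

so $x_k$ tends to 0 or 1.

Suppose that $x_k\to0$. With conditional probability tending to one, $\hat\pi(s)(1-x_k)\ge d/2$ and $\hat Q(B^c)\ge V^*(s)+3\delta/4$. Under the zero rule, $\hat Q(B)$ is nonnegative and has conditional mean at most $V^*(s)+o(1)$. By Markov's inequality, it is at most $V^*(s)+\delta/2$ with probability bounded away from zero. So, for some $c\in(0,\eta d\delta/8]$, eventually $\Pr_k(U_k\ge c)\ge c$.

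Choose $\theta$ with $c(1+c)^\theta\ge2$. Then eventually $\mathbb E_k(1+U_k)^\theta\ge2$, and Lemmas 1(a) and 2 give $z_k\to0$. With conditional probability tending to one, $B$ is therefore unsampled and $\hat Q(B)=0$. Hence $\Pr_k(U_k\ge c)\to1$, and eventually $\mathbb E_k[1/x_{k+1}]\le1/x_k$. By (RS), this contradicts $x_k\to0$. Thus $x_k\to1$, which completes the induction.

**Necessity.** Suppose that $N_k\le D\ln k$ for a constant $D$ and infinitely many $k$. Take one stage and two actions, initially equally likely. The optimal action costs $1/4$. The other, used with probability $y$, costs 0 or 1 with equal probability.

Call a batch *lucky* if its first path uses the optimal action and no path pays 1. For $y\le1/2$, this has probability at least $(1-y)^N\ge e^{-2Ny}$. A lucky batch multiplies $y$ by $1+\eta(1-y)/4\ge1+\eta/8$.

It follows that $\mathbb E_j[1/y_{j+1}]\le1/y_j$ when $N_jy_j$ is below a small constant. Otherwise $1/y_{j+1}\le CN_j$. Hence $\mathbb E[1/y_j]\le2+CM_j$. Along the chosen values of $k$, Markov's inequality and a union bound give

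$$
\Pr\Big(\min_{j\le k}y_j<k^{-3}\Big)=O(N_k/k)\to0.
$$

Put $y_*=\min\{1/2,\eta/(36D)\}$. From any $y\in[k^{-3},y_*)$, a run of $O(\ln k)$ lucky batches reaches $y_*$. The values visited before that sum to at most $9y_*/\eta$. Before iteration $k$, such a run therefore has conditional probability at least

$$
\exp(-18N_ky_*/\eta)\ge k^{-1/2}.
$$

The interval $[k/2,k]$ contains $\Omega(k/\ln k)$ disjoint blocks of the required length. So the probability that $y_j$ stays in $[k^{-3},y_*)$ throughout this interval tends to zero. Combining the two estimates gives $\limsup_jy_j\ge y_*$ a.s., and the cost does not converge to $J^*$. ∎
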